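# A Short Proof That Equi-occupancy Is Optimal among Unbiased Policies in the Mean-Field Model of Symmetric Multi-channel WLANs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Liu studied dynamic channel switching in a mean-field model of 802.11 DCF with identical channels. Their main theorem, argued through a linear approximation for large backoff windows, has two parts. The model has a unique solution, and equal occupancy of the channels maximizes the stability region among policies that give all nodes the same occupancy distribution. We observe that both parts follow from one inequality, written at the node where the ratio of two solutions is largest. The proof is elementary, does not solve the equations, and covers the linear model for every window size. Under smoothness and symmetry assumptions on the auxiliary occupancy and utilization terms, we also obtain both parts for the nonlinear mean-field equations when the window is sufficiently large.**

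## I. Introduction

A node in a multi-channel WLAN can shorten its waiting time by moving to a channel with fewer competitors. Such moves also affect everyone else: a node that is served faster has an empty queue more often, and so interferes less with the others. The loads of the nodes are therefore determined jointly by a fixed point equation, and comparing two switching policies means comparing the solutions of two such equations.

Wang and Liu [1] formulated these equations for 802.11 DCF. Their main result on switching, [1, Theorem 3], concerns identical channels and *unbiased* policies, under which all nodes have the same channel occupancy distribution. For a system modeled by their linear approximation, with a sufficiently large backoff window, it states that (i) the solution is unique, and (ii) the uniform distribution, or *equi-occupancy*, is throughput optimal in this class.

The two parts are treated separately in [1]. For (i), the reader is referred to the single-channel case, where the equations are solved explicitly through an auxiliary unknown. For (ii), Jensen's inequality is applied to the equation of one node with the other utilizations held fixed. A third step, from that inequality to the solution of the coupled system, is left implicit. Our observation is that a direct proof of this third step gives uniqueness as well, and that what remains of the second step is a sum of squares.

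This paper makes two contributions.

- For the linear model with identical channels and unbiased policies, we prove both parts by a single comparison. It holds for every window size, and it ranks all unbiased policies by the Euclidean norm of their occupancy distribution.
- Since part (i) is phrased in [1] using the symbol for the nonlinear equations, we treat those as well. Under two explicit assumptions on their auxiliary terms, the same comparison gives both parts for all sufficiently large windows, uniformly in the arrival rates. This extension is not used in the short proof.

Examining the largest ratio of two fixed points is a classical device. It goes back at least to Krasnosel'skii's work on concave operators [3], and we use it as Yates did for standard interference functions in power control [4]; see also Kennan [5]. Siomina and Yuan [6] used related reasoning for coupled cell loads in LTE. Our contribution is its application to the model of [1], for which we know of no proof other than the one given there. For saturated single-channel networks, Cho, Le Boudec and Jiang [7] examine uniqueness and the validity of Bianchi's decoupling approximation [2]. Like the theorem of [1], our results concern the mean-field equations, and we make no claim about how well these describe the actual protocol.

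We recall the model in Section II and give the short proof in Section III. Section IV treats the nonlinear equations, with the supporting calculations in the appendices.

## II. System Model and Preliminaries

There are $N$ nodes and $K$ identical channels. Node $i$ receives $\lambda_i\ge0$ bits per second in packets of $P$ bits, and we write $x_i=\lambda_i/P$. The initial backoff window is $W\ge1$ and the maximum backoff stage is $m$. An idle slot, a success and a collision have positive durations $\sigma$, $T_s$ and $T_c$. Without competition, the mean service time of a packet is

$$a=\frac{W-1}{2}\,\sigma+T_s>0 .$$

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm.

*Definition 1:* Let $\Delta$ be the set of probability vectors on the channels. A policy is *unbiased* if all nodes have the same occupancy distribution $\mathbf q=(q^{(1)},\dots,q^{(K)})\in\Delta$. It is an *equi-occupancy* policy if $\mathbf q=\mathbf u:=(1/K,\dots,1/K)$.

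The unknowns are the utilization $\rho_i$ of each node $i$ and its attempt probability $\tau_i^{(k)}$ in each channel $k$. All are nonnegative. The linear model of [1] sets $T_s=T_c=T$ and reads

$$
\widetilde\Sigma:\ \begin{cases}
\tau_i^{(k)}=\dfrac{2q^{(k)}\rho_i}{W+1}, & \text{(a)}\\[3mm]
\rho_i=\min\Big\{1,\ x_i\displaystyle\sum_k q^{(k)}\Big[\frac{W-1}{2}\Big(\sigma+T\sum_{j\ne i}\tau_j^{(k)}\Big)+T\Big(1+\sum_{j\ne i}\tau_j^{(k)}\Big)\Big]\Big\}. & \text{(b)}
\end{cases}
$$

The constraint $\tau_i^{(k)}\le1$ holds automatically. The cap at $1$ belongs to the definition of utilization in [1], although it is not displayed in the linear model there. Remark 1 covers the version without it.

*Definition 2:* The *stability region* $\widetilde\Lambda(\mathbf q)$ consists of those $\boldsymbol\lambda\in\mathbb R_+^N$ for which $\widetilde\Sigma$ has a solution with every $\rho_i<1$. An unbiased policy is *throughput optimal* within its class if its region contains that of every unbiased policy.

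## III. Multi-channel Analysis

*Theorem 1:* Consider the model $\widetilde\Sigma$ with any $W\ge1$.

(i) For every $\boldsymbol\lambda\in\mathbb R_+^N$ and $\mathbf q\in\Delta$ there is exactly one solution.

(ii) If $\|\mathbf q\|\le\|\mathbf q'\|$, then for every $\boldsymbol\lambda$ the corresponding solutions satisfy $\boldsymbol\rho\le\boldsymbol\rho'$, and so $\widetilde\Lambda(\mathbf q')\subseteq\widetilde\Lambda(\mathbf q)$. In particular, equi-occupancy is throughput optimal among unbiased policies.

*Proof:* The square bracket in (b) equals $a+\frac{W+1}{2}T\sum_{j\ne i}\tau_j^{(k)}$, which by (a) is $a+Tq^{(k)}\sum_{j\ne i}\rho_j$. Thus (a) determines $\boldsymbol\tau$ from $\boldsymbol\rho$, and (b) becomes

$$\rho_i=\min\Big\{1,\ x_i\Big(a+T\|\mathbf q\|^2\sum_{j\ne i}\rho_j\Big)\Big\}. \tag{1}$$

The right side is continuous, nondecreasing in $\boldsymbol\rho$, and between $0$ and $1$. Its iterates from $\mathbf 0$ therefore increase to a solution.

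Let $\boldsymbol\rho$ and $\boldsymbol\rho'$ be any solutions for $\mathbf q$ and $\mathbf q'$, where $\|\mathbf q\|\le\|\mathbf q'\|$. Nodes with $x_j=0$ have $\rho_j=\rho_j'=0$ and can be discarded; the others have $\rho_j'>0$. Suppose that the largest ratio $t=\rho_i/\rho_i'$ exceeds $1$. Then $\rho_i'<\rho_i\le1$, so $\rho_i'$ is not capped. Since $\boldsymbol\rho\le t\boldsymbol\rho'$ and $a<ta$,

$$\rho_i\le x_i\Big(a+T\|\mathbf q\|^2\sum_{j\ne i}\rho_j\Big)<t\,x_i\Big(a+T\|\mathbf q'\|^2\sum_{j\ne i}\rho_j'\Big)=t\rho_i'=\rho_i . \tag{2}$$

This is a contradiction, so $\boldsymbol\rho\le\boldsymbol\rho'$.

Taking $\mathbf q=\mathbf q'$ and exchanging the two solutions gives (i). The same comparison gives (ii), where $\mathbf u$ has the least norm because $\|\mathbf q\|^2=1/K+\|\mathbf q-\mathbf u\|^2$. ∎

Equation (1) has a simple interpretation. The quantity $\|\mathbf q\|^2$ is the probability that two independently placed nodes share a channel. The policy enters the utilizations only through this probability, and equi-occupancy minimizes it.

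*Remark 1:* Removing the cap does not change the solutions with all $\rho_i<1$, so the stability regions and their ordering stay the same. Inequality (2) also remains valid, so the uncapped system has at most one nonnegative solution. The cap is needed only for existence under overload. For example, if $N=2$ and $x_1=x_2=1/(T\|\mathbf q\|^2)$, the uncapped equations are $\rho_1=x_1a+\rho_2$ and $\rho_2=x_2a+\rho_1$. These are inconsistent for every $W$.

*Remark 2:* For $N\ge2$, no other distribution is optimal in $\widetilde\Sigma$. Given $\mathbf q\ne\mathbf u$, set every $x_i=1/(a+(N-1)T\|\mathbf q\|^2)$. Under $\mathbf q$, the unique solution of (1) has all $\rho_i=1$. Under $\mathbf u$, it has all $\rho_i=a/(a+(N-1)T\|\mathbf q-\mathbf u\|^2)<1$.

## IV. Applicability to the Nonlinear Equations

The proof for the linear model is now complete. This section carries the same comparison over to the equations that $\widetilde\Sigma$ approximates. Here $W\ge2$, and $T_s$ and $T_c$ may differ.

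### A. The equations and their auxiliary terms

Fix a node $i$ and a channel $k$, and suppress these indices where no confusion arises. The probabilities that at least one other node transmits in a slot, and that exactly one does, are

$$p=1-\prod_{j\ne i}(1-\tau_j^{(k)}),\qquad s=\sum_{j\ne i}\tau_j^{(k)}\prod_{l\ne i,j}(1-\tau_l^{(k)}).$$

A slot in which $i$ is silent thus has mean length $S=(1-p)\sigma+sT_s+(p-s)T_c$. The mean number of slots per attempt is

$$\overline W=\frac{Ww(p)+1}{2},\qquad w(p)=(1-p)\sum_{n\ge0}2^{\min\{n,m\}}p^n .$$

The function $w$ is a polynomial, with $w(0)=1$ and $w\ge1$ on $[0,1)$.

A packet needs $1/(1-p)$ attempts on average. All but one collide, and there are on average $\overline W-1$ silent slots per attempt. Its mean service time in channel $k$ is therefore

$$D_i^{(k)}=T_s+\frac{pT_c+(\overline W-1)S}{1-p}.$$

The equations of [1, Theorem 2], in the unknowns $\boldsymbol\tau\in[0,1)^{NK}$ and $\boldsymbol\rho\in[0,1]^N$, are

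$$
\Sigma:\ \begin{cases}
\tau_i^{(k)}=\hat q_i^{(k)}\hat\rho_i^{(k)}\big/\overline W_i^{(k)}, & \text{(a)}\\[2mm]
\rho_i=\min\Big\{1,\ x_i\displaystyle\sum_k\tilde q_i^{(k)}D_i^{(k)}\Big\}. & \text{(b)}
\end{cases}
$$

Here $\hat q_i^{(k)}$ and $\hat\rho_i^{(k)}$ are the occupancy and utilization of node $i$ sampled at the slot boundaries of channel $k$, and $\tilde q_i^{(k)}$ is the fraction of its packets served there. The region $\Lambda(\mathbf q)$ is defined from $\Sigma$ as in Definition 2.

These three terms must be specified before $\Sigma$ is a closed system. Put $\varepsilon=1/W$ and $\hat\rho_i^{(k)}=\rho_ir_i^{(k)}$. We take $\hat q_i^{(k)}$, $\tilde q_i^{(k)}$ and $r_i^{(k)}$ to be functions of $(\varepsilon,\boldsymbol\tau,\mathbf q,\boldsymbol\rho)$ with the following properties.

- **(A1)** The values $\hat q_i^{(k)}$ and $\hat\rho_i^{(k)}$ lie in $[0,1]$, and $(\tilde q_i^{(k)})_k\in\Delta$. Relabeling the channels in $\boldsymbol\tau$ and $\mathbf q$ relabels the three functions in the same way.
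- **(A2)** The functions extend smoothly to a neighborhood of the compact set $Z=\{0\}\times\{\mathbf 0\}\times\Delta\times[0,1]^N$. On $Z$ we have $\hat q_i^{(k)}=\tilde q_i^{(k)}=q^{(k)}$ and $r_i^{(k)}=1$.

Assumption **A1** says that the terms are probabilities and that the channels are symmetric. Assumption **A2** is a precise form of the large-window approximations $\hat q\approx\tilde q\approx q$ and $\hat\rho\approx\rho$ made in [1]. Both hold if these approximations are taken as equalities. Appendix B verifies them for the finer formulas based on the appendices of [1].

### B. Uniqueness and throughput optimality

In what follows, $W_0$ may depend on $N,K,m,\sigma,T_s,T_c$ and the three functions above, but not on $\boldsymbol\lambda$ or $\mathbf q$. The next lemma supplies the two properties of the service time that were used in (2).

*Lemma 1:* Under **A1** and **A2**, there is $W_0$ such that the following holds for $W\ge W_0$. Equation $\Sigma$(a) determines $\boldsymbol\tau$ uniquely from $(\mathbf q,\boldsymbol\rho)\in\Delta\times[0,1]^N$. The resulting functions $X_i(\mathbf q,\boldsymbol\rho)=\sum_k\tilde q_i^{(k)}D_i^{(k)}$ are positive and continuous on this set, and

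(i) $X_i(\mathbf u,\boldsymbol\rho)\le X_i(\mathbf q,\boldsymbol\rho)$;

(ii) $X_i(\mathbf q,\boldsymbol\rho)<tX_i(\mathbf q,\boldsymbol\rho')$ whenever $t>1$, $\boldsymbol\rho\le t\boldsymbol\rho'$ and $\rho_i=t\rho_i'$.

*Proof:* See Appendix A. ∎

*Theorem 2:* Assume **A1** and **A2**, and let $W\ge W_0$. Then $\Sigma$ has exactly one solution for every $\boldsymbol\lambda\in\mathbb R_+^N$ and $\mathbf q\in\Delta$. Moreover, $\Lambda(\mathbf q)\subseteq\Lambda(\mathbf u)$ for every $\mathbf q\in\Delta$.

*Proof:* By Lemma 1, the system reduces to $\rho_i=\min\{1,x_iX_i(\mathbf q,\boldsymbol\rho)\}$. The right side is a continuous map of $[0,1]^N$ into itself, so Brouwer's theorem provides a solution.

Let $\boldsymbol\rho$ and $\boldsymbol\rho'$ be solutions for $\mathbf q$ and $\mathbf q'$, where either $\mathbf q=\mathbf q'$ or $\mathbf q=\mathbf u$. If the largest ratio $t=\rho_i/\rho_i'$ among nodes with positive arrival rate exceeds $1$, then as in (2),

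$$\rho_i\le x_iX_i(\mathbf q,\boldsymbol\rho)\le x_iX_i(\mathbf q',\boldsymbol\rho)<t\,x_iX_i(\mathbf q',\boldsymbol\rho')=t\rho_i'=\rho_i .$$

Hence $\boldsymbol\rho\le\boldsymbol\rho'$. The case $\mathbf q=\mathbf q'$ gives uniqueness, and the case $\mathbf q=\mathbf u$ gives the inclusion. ∎

## V. Conclusion

In the linear mean-field model with identical channels, one comparison of fixed points gives both uniqueness and the optimality of equi-occupancy among unbiased policies. Under **A1** and **A2**, it gives the same conclusions for the nonlinear equations with a sufficiently large window. Two questions are not addressed here: 1) how small $W_0$ can be taken for standard 802.11 parameters, and 2) which occupancy distributions are optimal when the channels differ.

## Appendix A
## Proof of Lemma 1

By compactness, all $O(\varepsilon)$ bounds below are uniform in $(\mathbf q,\boldsymbol\rho)\in\Delta\times[0,1]^N$.

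We first eliminate $\boldsymbol\tau$. Equation $\Sigma$(a) reads

$$\tau_j^{(k)}=\varepsilon\rho_jv_j^{(k)},\qquad v_j^{(k)}=\frac{2\hat q_j^{(k)}r_j^{(k)}}{w(p_j^{(k)})+\varepsilon}. \tag{3}$$

By **A2**, $v_j^{(k)}$ is smooth near $Z$ and equals $2q^{(k)}$ on $Z$. By **A1** and $w\ge1$, the map $\boldsymbol\tau\mapsto(\varepsilon\rho_jv_j^{(k)})_{j,k}$ takes all its values in the cube $[0,2\varepsilon]^{NK}$. Its derivative on that cube is $O(\varepsilon)$. For small $\varepsilon$ it is therefore a contraction of the cube, and (3) has exactly one solution.

At $\varepsilon=0$, equation (3) is $\boldsymbol\tau=\mathbf 0$, whose Jacobian in $\boldsymbol\tau$ is the identity. The implicit function theorem shows that our solution, which is $O(\varepsilon)$, is smooth in $(\varepsilon,\mathbf q,\boldsymbol\rho)$ up to and including $\varepsilon=0$. By uniqueness and **A1**, it respects relabeling of the channels.

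We next put $X_i$ in the form that appears in (1). With $\boldsymbol\tau^{(k)}=(\tau_j^{(k)})_j$, we have

$$\varepsilon\big(D_i^{(k)}-a\big)=\frac{(w(p)-\varepsilon)S+2\varepsilon pT_c}{2(1-p)}-\frac{(1-\varepsilon)\sigma}{2}=:f_i(\varepsilon,\boldsymbol\tau^{(k)}).$$

The function $f_i(\varepsilon,\mathbf y)$ is the same for all channels. It is smooth near the origin, does not involve $y_i$, and vanishes at $\mathbf y=\mathbf 0$. Hence

$$f_i(\varepsilon,\mathbf y)=\sum_{j\ne i}y_j\,d_{ij}(\varepsilon,\mathbf y),\qquad d_{ij}(\varepsilon,\mathbf y)=\int_0^1\frac{\partial f_i}{\partial y_j}(\varepsilon,\theta\mathbf y)\,d\theta .$$

At $\mathbf y=\mathbf 0$ and for $j\ne i$, we have $\partial p/\partial y_j=1$ and $\partial S/\partial y_j=T_s-\sigma$. This gives $d_{ij}(0,\mathbf 0)=c/2$, where $c=T_s+\sigma w'(0)\ge T_s>0$. Using (3) and $\sum_k\tilde q_i^{(k)}=1$, we obtain

$$X_i=a+\sum_{j\ne i}b_{ij}\rho_j,\qquad b_{ij}=\sum_k\tilde q_i^{(k)}v_j^{(k)}d_{ij}(\varepsilon,\boldsymbol\tau^{(k)}).$$

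Each $b_{ij}$ is smooth in $(\varepsilon,\mathbf q,\boldsymbol\rho)$, is symmetric in the entries of $\mathbf q$, and equals $c\|\mathbf q\|^2$ at $\varepsilon=0$. Consequently,

$$b_{ij}=c\|\mathbf q\|^2+O(\varepsilon), \tag{4}$$

and the first and second derivatives of the error in $(\mathbf q,\boldsymbol\rho)$ are also $O(\varepsilon)$. Since $\|\mathbf q\|^2\ge1/K$, for small $\varepsilon$ we have $b_{ij}>0$ and thus $X_i\ge a$.

For (i), note that the Hessian of $c\|\mathbf q\|^2$ is $2cI$. By (4), $b_{ij}$ is convex on $\Delta$ for small $\varepsilon$. The vector $\mathbf u$ is the average of the permutations of $\mathbf q$, so a symmetric convex function on $\Delta$ is smallest at $\mathbf u$. This proves (i).

For (ii), equation (4) gives $\partial X_i/\partial\rho_j=c\|\mathbf q\|^2+O(\varepsilon)$ for $j\ne i$, and $\partial X_i/\partial\rho_i=O(\varepsilon)$. For small $\varepsilon$, all these derivatives are at most $2c$, and those with $j\ne i$ are nonnegative. The hypotheses give $\rho_j-\rho_j'\le t-1$ for every $j$, and $\rho_i-\rho_i'\ge0$. By the mean value theorem,

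$$X_i(\mathbf q,\boldsymbol\rho)-X_i(\mathbf q,\boldsymbol\rho')\le2cN(t-1).$$

For large $W$ we have $2cN<a\le X_i(\mathbf q,\boldsymbol\rho')$, and (ii) follows. ∎

## Appendix B
## Verification of A1 and A2

Appendix C of [1] gives an approximate formula for $\hat\rho$ on a single channel, and Appendix D of [1] relates $\hat q$ and $\tilde q$ to $q$ through conditional mean slot lengths. We apply the former channel by channel, and evaluate the slot lengths by the method of [1, Appendix B].

Suppress the node index. If the node attempts with probability $\theta$ in a slot of channel $k$, that slot has mean length

$$L^{(k)}(\theta)=(1-\theta)S^{(k)}+\theta\big((1-p^{(k)})T_s+p^{(k)}T_c\big).$$

Writing $\theta^{(k)}=1/\overline W^{(k)}=2\varepsilon/(w(p^{(k)})+\varepsilon)$, the formulas become

$$r^{(k)}=\frac{S^{(k)}}{\rho S^{(k)}+(1-\rho)L^{(k)}(\theta^{(k)})},$$

$$\hat q^{(k)}=\frac{q^{(k)}S^{(k)}}{q^{(k)}S^{(k)}+\sum_{l\ne k}q^{(l)}L^{(l)}(\rho r^{(l)}\theta^{(l)})},$$

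$$\tilde q^{(k)}=\frac{q^{(k)}h^{(k)}}{\sum_lq^{(l)}h^{(l)}},\qquad h^{(k)}=\frac{r^{(k)}(1-p^{(k)})}{w(p^{(k)})+\varepsilon}.$$

All slot lengths and all $h^{(k)}$ are positive, and the expressions treat the channels alike. This gives **A1**.

The expressions are rational in $(\varepsilon,\boldsymbol\tau,\mathbf q,\boldsymbol\rho)$. On $Z$ we have $p^{(k)}=\theta^{(k)}=0$, every slot length above equals $\sigma$, and every denominator equals $\sigma$ or $1$. They are therefore smooth near $Z$, with $r^{(k)}=1$ and $\hat q^{(k)}=\tilde q^{(k)}=q^{(k)}$ on $Z$. This gives **A2**.
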